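# Sparse composite likelihoods of optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite likelihoods for large models contain very many dependent terms, and several methods exist for keeping only a few. It has not been known how many must be kept to preserve efficiency when the number of parameters $p$ diverges. This article determines the worst-case number, up to absolute constants, under arbitrary dependence. Suppose that each sub-likelihood has information of rank at most $r$, and that the composite likelihood carries at most $N$ times the information of its average term. Then a number of reweighted terms of order
$$N/\varepsilon+\min\{p^2,\ p\sqrt{rN}/\varepsilon\}$$
inflates the sandwich variance of every linear combination of the parameters by a factor of at most $1+\varepsilon$. With matrix weights on the scores, the number drops to $p+N/\varepsilon$. Both orders are attained in polynomial time, and both are optimal once $N$ exceeds a fixed multiple of $p$. For fixed $r$ and $\varepsilon$, the scalar weights can be learned from about $\min(p,\sqrt N)$ observations, which is optimal up to logarithms.

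## 1 Introduction

Many multivariate models have a likelihood that cannot be evaluated, although their low-dimensional margins or conditionals can. Composite likelihood methods base inference on these simpler pieces (Besag, 1975; Lindsay, 1988). In large problems the number of pieces becomes a difficulty of its own.

Consider a random vector $Y$ whose distribution depends on $\theta\in\mathbb R^p$, together with $m$ marginal or conditional densities $f_j(y;\theta)$. From independent copies $Y^{(i)}$ and weights $w_j$, one estimates $\theta$ by maximizing
$$\sum_{j=1}^m w_j\sum_i\log f_j(Y^{(i)};\theta).$$
The accuracy of the estimator is measured by its sandwich variance, the inverse of the Godambe information (Varin et al., 2011). The selection problem is to set most weights to zero while keeping this matrix small (Lindsay et al., 2011).

Di Caterina and Ferrari (2021) raise this problem for diverging $p$. They propose an $L_1$-penalized efficiency criterion and study the recovery of nonzero parameters when each sub-likelihood has its own parameter. Casa et al. (2024) treat sparse covariance matrices in a similar way. For shared parameters, Ferrari et al. (2016) search over subsets by Gibbs sampling. Huang and Ferrari (2021) approach the optimal dense rule as the penalty vanishes, assuming a well-conditioned score covariance. Random subsampling of terms is studied for fixed $p$ by Dillon and Lebanon (2010), Mazo et al. (2024) and Wang et al. (2026). To our knowledge, no existing result says how many terms suffice for a given efficiency as $p$ grows.

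Related results outside composite likelihood cover parts of the question. Maurey's sampling argument (Pisier, 1981) handles $p=1$. Spectral sparsification (Batson et al., 2012) and the rounding of experimental designs (Allen-Zhu et al., 2021) preserve a sum of information matrices, and so take no account of dependence between scores. For linear regression with arbitrary errors, Chen and Price (2019) and Dereziński et al. (2019) control one mean squared error. Pázman et al. (2021) bound from above the performance of designs with correlated errors.

This paper gives matching upper and lower bounds for preserving the whole variance matrix. Neither $m$ nor the conditioning of the joint score covariance enters the bounds. The results reveal an effect that is absent for fixed $p$. When $r$ is bounded and $N$ is of order $p$, a weighted composite likelihood can need $p^{3/2}$ terms, and never needs more. Matrix weights reduce this to $p$, while scalar weights chosen without information on the dependence can need $p^2$.

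Our algorithm for scalar weights follows the thinning scheme of Reis and Rothvoss (2020), with the Gaussian projection of Rothvoss (2017). It removes leading eigenvectors of a Gram matrix as in Bansal et al. (2023). The construction for matrix weights uses a barrier in the spirit of Batson et al. (2012), and a local search related to that of Bhaskara et al. (2023).

## 2 Methods

### 2.1 Sparse composition rules

Let $u_j=\nabla\log f_j(Y;\theta)$ and $H_j=\operatorname{var}(u_j)$, both at the true parameter. A *scalar rule* is a vector $v\in\mathbb R^m$, and its *terms* are its nonzero entries. Put
$$u_v=\sum_jv_ju_j,\qquad H(v)=\sum_jv_jH_j,\qquad V(v)=H(v)^{-1}\operatorname{var}(u_v)H(v)^{-1}.$$
Thus $V(v)$ is the sandwich variance, defined when $H(v)$ is nonsingular.

Fix a reference rule $w$ with $w_j\ge0$ and $\sum_jw_j=1$, for instance the equally weighted pairwise likelihood. Write $H=H(w)$ and $J=\operatorname{var}(u_w)$, and assume that $J$ is nonsingular. Jensen's inequality gives $J\preceq H$ in the Loewner order. Throughout, $N$ is a number such that
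$$V(w)^{-1}\preceq NH.\tag{1}$$
Since $H$ is the information in an average term, the least such $N$ is an effective number of independent sub-likelihoods. It equals $m$ for independent, equally weighted terms, and $1$ for identical terms. By the Cramér–Rao inequality, (1) holds whenever the full Fisher information is at most $NH$.

A *matrix rule* $W=(W_1,\dots,W_m)$ consists of $p\times p$ matrices with $\sum_jW_jH_j=I$. Its terms are the nonzero $W_j$. It uses the estimating function $\sum_jW_ju_j$, whose sandwich variance is $V(W)=\operatorname{var}(\sum_jW_ju_j)$. A scalar rule corresponds to $W_j=v_jH(v)^{-1}$.

For $0<\varepsilon\le1$, a rule of either kind is called *$\varepsilon$-accurate* if its sandwich variance $V$ satisfies
$$V\preceq(1+\varepsilon)V(w).$$
This requirement does not depend on the parametrization, and it protects every linear combination of the parameters at once.

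### 2.2 Heuristic derivation of the critical size

The following argument is only motivation. Take $H=I$, so that the smallest variance to be preserved is about $1/N$. Averaging $k$ terms adds a variance of order $1/k$ in any fixed direction, which suggests $k\approx N$.

However, a random factor shared by the scores perturbs all $p$ coordinates together, and these errors accumulate in one direction. Cancelling such a factor imposes $p$ linear equations on the weights, so $k$ weights can cancel about $k/p$ factors. The squared loadings of all factors sum to $p$. The strongest surviving factor therefore has squared loading at most about $p^2/k$, and after averaging it contributes a variance $p^2/k^2$. Comparison with $1/N$ gives a second requirement, $k\approx p\sqrt N$.

### 2.3 A thinning algorithm

Fix a budget $k\ge100$, reparametrize so that $H=I$, and start from $v=w$. While the number $s$ of terms in $v$ exceeds $k$, perform the following round.

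1. Let $\mathcal L$ contain the terms $j$ such that $v_jt_j\le(6/s)\sum_iv_it_i$ for each of the three choices $t_j=1$, $t_j=\operatorname{tr}H_j$ and $t_j=\operatorname{tr}(H_jJ)$.

2. For $i,j\in\mathcal L$, put
$$\Gamma_{ij}=v_iv_jE(u_i^\top u_j),\qquad \Gamma'_{ij}=v_iv_j\operatorname{tr}(H_iJH_j).$$
Let $\mathcal E$ be the set of $x\in\mathbb R^{\mathcal L}$ orthogonal to $(v_j)_{j\in\mathcal L}$ and to the $\lfloor s/40\rfloor$ leading eigenvectors of each of $\Gamma$ and $\Gamma'$. If $k\ge100p^2$, require also
$$\sum_jx_jv_jH_j=0,\qquad\sum_jx_jv_jE(u_ju_w^\top)=0.\tag{2}$$

3. Draw a standard normal vector $g$, and let $x$ be the Euclidean projection of $4g$ onto $\mathcal E\cap[-1,1]^{\mathcal L}$. Repeat until at least a quarter of the coordinates equal $\pm1$. Replace $x$ by $-x$ if more of them equal $1$ than $-1$.

4. Replace $v_j$ by $v_j(1+x_j)$ for $j\in\mathcal L$.

The weights remain nonnegative and sum to one, so the output is a composite likelihood in the usual sense.

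The *empirical version* uses working scores $\tilde u_j(Y)$, working matrices $\tilde H_j$, and a pilot sample divided into equal batches. It differs as follows.

- Each $H_j$ is replaced by $\tilde H_j$, also in the reparametrization, and (2) is omitted.
- The matrix $J$ is replaced by the mean $\hat J$ of $\tilde u_w\tilde u_w^\top$ over the first batch.
- In a round with $s\le kp$, the expectation in $\Gamma$ is replaced by the mean of $\tilde u_i^\top\tilde u_j$ over a new batch. Earlier rounds do not use $\Gamma$.

## 3 Properties for large $m$ and $p$

All bounds below are nonasymptotic, and $c_1,c_2,c_3$ are positive absolute constants. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. In statements on running time, eigendecompositions, convex quadratic programmes and scalar root-finding count as polynomial operations.

Let $\rho=\{4\min(p,k/p)\log k\}^{-1}$. The conditions are as follows.

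**A1** The scores are centred and square-integrable, and $-E(\nabla u_j)=H_j=E(u_jU^\top)$, where $U$ is the square-integrable full score. Each $H_j$ has rank at most $r$, where $1\le r\le p$.

**A2** For all $j$, $\ \pm(\tilde H_j-H_j)\preceq\sqrt\rho\,H_j$ and $E\{(\tilde u_j-u_j)(\tilde u_j-u_j)^\top\}\preceq\rho H_j$.

**A3** For some $K\ge1$ and all $j$, $\ \tilde u_j\tilde u_j^\top\preceq KH_j$ almost surely.

Condition A1 consists of the Bartlett identities and a rank bound, which holds if each term involves at most $r$ parameters. Conditions A2 and A3 are needed only for the empirical version. They accommodate scores that are truncated and evaluated at a preliminary estimate from separate data, on which we condition. Neither restricts the dependence between different scores.

Define
$$\kappa=\frac N\varepsilon+\min\left\{p^2,\ \frac{p\sqrt{rN}}{\varepsilon}\right\}.$$

**Theorem 3.1 (Sufficient size).** *Assume A1 and (1), and let $k\ge c_1\kappa$. The thinning algorithm runs in expected polynomial time and returns a nonnegative scalar rule with at most $k$ terms. This rule is $\varepsilon$-accurate with probability at least $0.9$.*

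In particular, such a rule exists in every model. The next theorem shows that the dependence on all four quantities $p,r,N,\varepsilon$ is correct.

**Theorem 3.2 (Necessary size).** *Let $1\le r\le p$, $N\ge500p$ and $0<\varepsilon\le1$. There are normal linear models with marginal sub-likelihoods, and reference rules satisfying A1 and (1), such that:*

*(i) in one of them, every $\varepsilon$-accurate matrix rule has at least $N/(6\varepsilon)$ terms;*

*(ii) in one of them, every $\varepsilon$-accurate scalar rule has at least $c_2\kappa$ terms, even if negative weights are allowed.*

Part (ii) applies to every method that returns scalar weights, whatever its penalty and tuning constant. Matrix weights avoid the second term of $\kappa$ altogether. Given a matrix rule $W$ and a probability vector $\omega$ that is positive on its terms, put
$$D(W,\omega)=\sum_{j:\,\omega_j>0}W_jH_jW_j^\top/\omega_j .$$

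**Theorem 3.3 (Matrix weights).** *Assume A1. For any $W$, $\omega$ and $t\ge1$, a deterministic polynomial-time algorithm finds, from the joint score covariance, a matrix rule $W'$ with at most $15p+105t$ terms such that*
$$V(W')\preceq V(W)+D(W,\omega)/t.$$
*In particular, under (1) there is an $\varepsilon$-accurate matrix rule with at most $15p+105N/\varepsilon$ terms.*

This theorem also permits selection without a reference rule. Minimize the convex criterion
$$\operatorname{tr}V(W)+\frac1t\Big(\sum_j\|W_jH_j^{1/2}\|_F\Big)^2\tag{3}$$
over matrix rules, and apply the theorem with $\omega_j\propto\|W_jH_j^{1/2}\|_F$. Then $\operatorname{tr}V(W')$ is at most the minimum of (3). The constant of this $L_1$-type penalty thus corresponds directly to a number of terms.

Suppose that a competing rule $W^*$ has $s$ terms, whose standardized scores have a joint covariance with smallest eigenvalue $\lambda>0$. By Cauchy–Schwarz, its penalty in (3) is at most $s\operatorname{tr}V(W^*)/(\lambda t)$. Hence
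$$\operatorname{tr}V(W')\le\{1+s/(\lambda t)\}\operatorname{tr}V(W^*)$$
for every such competitor.

The last result determines how much data the choice of scalar weights requires.

**Theorem 3.4 (Selection from data).**

*(i) Assume A1–A3 and (1). Suppose that the budget $k$ and the pilot size $n$ satisfy*
$$k\ge c_3\left(\frac{rN}{\varepsilon^2}+\frac{p\sqrt{rN}}\varepsilon\right),\qquad n\ge c_3K\min(p,k/p)\log^3k.$$
*Then the empirical algorithm returns an $\varepsilon$-accurate rule with at most $k$ terms, with probability at least $0.9$.*

*(ii) Let $N\ge2p$ and $k(n+30)<pN/(12\varepsilon)$. There is a family of models with common univariate normal sub-likelihoods and a common reference rule, satisfying (1) and A1 with $r=1$, that has the following property. Any procedure choosing a scalar rule with at most $k$ terms from $n$ observations is, in some member of the family, $\varepsilon$-accurate with probability at most $0.1$. This holds even if the procedure is given $\theta$.*

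For fixed $r$ and $\varepsilon$, the smallest budget in (i) has the optimal order $\kappa$. At that budget, both $\min(p,k/p)$ and $pN/k$ have order $\min(p,\sqrt N)$. Truncated normal scores of rank one satisfy A2 and A3 with $K=O(\log k)$, so the two parts agree up to logarithms. Taking $n=0$ in (ii) shows that a subset drawn without information on the dependence can need order $pN/\varepsilon$ terms.

## 4 Examples

### 4.1 Multivariate location

The exponent $3/2$ already appears when each sub-likelihood involves one parameter. Let $P=I-11^\top/q$ be the centring matrix of order $q$, and let
$$Y_{ab}=\theta_a+\alpha_a+(Pe)_b\qquad(a\le p,\ b\le q),$$
where $\alpha$ and $e$ are independent standard normal vectors. The equally weighted marginal likelihood gives the row means, which are the maximum likelihood estimators. Here $V(w)=I$, and (1) holds with $N=2p$.

A scalar rule gives $\hat\theta_a=\sum_bM_{ab}Y_{ab}$, where each row of $M$ sums to one, and its variance is $I+MPM^\top$. If $M$ has $k$ nonzero entries, Cauchy–Schwarz gives $\|M\|_F^2\ge p^2/k$. Also $\|MP\|_F^2=\|M\|_F^2-p/q$, and $MP$ has rank at most $q$. Therefore
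$$k\le pq/2\quad\Longrightarrow\quad\|MP\|^2\ge p/q^2.\tag{4}$$
For $q$ just below $\sqrt p$, discarding half of the roughly $p^{3/2}$ terms more than doubles some variance, however the rest are weighted. In contrast, the matrix rule $\hat\theta_a=Y_{a1}-Y_{11}+q^{-1}\sum_bY_{1b}$ recovers the row means from $p+q-1$ terms.

### 4.2 Factor correlation models

Let $Y\sim N_d(0,R)$ with $d\ge3$, unit variances and $R_{ab}=\theta_a\theta_b$ for $a\ne b$, where $0<c\le|\theta_a|\le1-c$. The pairwise likelihood has $m=d(d-1)/2$, $p=d$ and $r=1$. A standard bivariate normal pair has information at least one about its correlation, so
$$y^\top Hy\ge\frac1m\sum_{a<b}(y_a\theta_b+y_b\theta_a)^2\ge\frac{c^4(d-2)}m|y|^2\ge\frac{c^4}d|y|^2 .$$
The full information is at most the information available when the latent factor is observed. The latter is diagonal, with entries $(1+\theta_a^2)/(1-\theta_a^2)^2\le2/c^2$. Thus (1) holds with $N=2d/c^6$. For fixed $c$, it follows that $O(d^{3/2}/\varepsilon)$ pairs suffice with scalar weights, and $O(d/\varepsilon)$ with matrix weights.

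## 5 Discussion

The number of terms that a composite likelihood needs is governed by its dimension, its information and the form of its weights. The number of candidates plays no role. With scalar weights the cost is superlinear in $p$ in the worst case, because every factor shared by the scores must be cancelled in all $p$ coordinates.

The results concern the sandwich variance at the true parameter. This is the exact variance in normal linear models, but elsewhere a normal approximation with diverging $p$ needs model-specific conditions. The lower bounds concern one rule used for all observations. They do not cover schemes that redraw the terms for each observation, such as that of Dillon and Lebanon (2010), and so keep all $m$ sub-models in use. The constants have not been optimized, and no numerical claims are made. The optimal size for large $r$ and $N\ll p$ remains open, as does the optimal pilot size for matrix rules.

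## Appendix: technical proofs

The symbol $\lesssim$ hides absolute constants. Define $A_j:\mathbb R^p\to L^2$ by $A_jy=y^\top u_j$, and put $A(v)=\sum_jv_jA_j$ and $A=A(w)$. Then $A_j^*A_j=H_j$ and $A^*A=J$.

Write $u_j=H_j^{1/2}\zeta_j$ with $E|\zeta_j|^2\le r$. Cauchy–Schwarz gives $(y^\top u_w)^2\le(y^\top Hy)\sum_jw_j|\zeta_j|^2$ for all $y$, so $u_w^\top H^{-1}u_w\le\sum_jw_j|\zeta_j|^2$. Since (1) is equivalent to $H\preceq NJ$, we obtain
$$p/N\le\operatorname{tr}(H^{-1}J)\le r.\tag{5}$$

We use two inequalities from Tropp (2015, Theorems 4.1.1 and 5.1.1). First, for symmetric $p\times p$ matrices $M_j$ and a standard normal vector $g$,
$$E\Big\|\sum_jg_jM_j\Big\|\le\Big\{2\log(2p)\,\Big\|\sum_jM_j^2\Big\|\Big\}^{1/2}.\tag{6}$$
Second, the average of $\ell$ independent positive semidefinite $b\times b$ matrices, each with mean $I$ and norm at most $R_0$, dominates $I/2$ except with probability $b\exp\{-\ell/(8R_0)\}$.

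Let $\bar Z$ be the average of $\ell$ independent copies of a $b\times b$ matrix $Z$ with $0\preceq Z\preceq RI$, and let $0<\gamma\le R$. Applying the second inequality to $Z+\gamma I$, standardized by its mean, gives
$$\Pr(EZ\preceq2\bar Z+\gamma I)\ge1-b\exp\{-\ell\gamma/(16R)\}.\tag{7}$$

### Proof of Theorem 3.1

Let $P_{\mathcal E}$ denote orthogonal projection onto $\mathcal E$.

**Lemma 1.** *If $\mathcal E\subseteq\mathbb R^l$ has dimension at least $3l/4$, each draw in Step 3 is accepted with probability at least $1/3$. For every seminorm $\nu$, the output satisfies $E\nu(x)\le19E\nu(P_{\mathcal E}g)\le19E\nu(g)$.*

*Proof.* Let $F(g)$ be the projection of $4g$ onto the polytope $\mathcal E\cap[-1,1]^l$. This map is odd, Lipschitz and piecewise affine. Almost everywhere its derivative is $4P_T$, where
$$T=T(g)=\{z\in\mathcal E:\ z_j=0\text{ whenever }|F_j(g)|=1\}.$$
Gaussian integration by parts gives $4E\dim T=E\{g^\top F(g)\}\le l$. The number of coordinates equal to $\pm1$ is at least $\dim\mathcal E-\dim T$, so its mean is at least $l/2$. As this number is at most $l$, it is at least $l/4$ with probability at least $1/3$.

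For the second claim we use the Maurey–Pisier rotation (Pisier, 1986). Let $g'$ be an independent copy of $g$, and put $g_\phi=g\sin\phi+g'\cos\phi$. The derivative $\dot g_\phi$ is standard normal and independent of $g_\phi$. Since $EF(g')=0$,
$$E\nu\{F(g)\}\le E\nu\{F(g)-F(g')\}\le4\int_0^{\pi/2}E\nu(P_{T(g_\phi)}\dot g_\phi)\,d\phi\le2\pi E\nu(P_{\mathcal E}g).$$
The last step holds because, by Jensen's inequality, $E\nu(P_Tg)$ increases with the subspace $T$. Conditioning on acceptance costs a factor of at most three, and changing the sign does not affect $\nu$. ∎

**Lemma 2.** *Let $B_j$ be linear maps from $\mathbb R^p$ to a Hilbert space. Suppose that $\sum_jB_j^*B_j\preceq a^2I$, and that $\|\sum_jz_jB_j\|_F\le b|z|$ for $z\in\mathcal E$. Then the output in Lemma 1 satisfies $E\|\sum_jx_jB_j\|\lesssim a+b\sqrt p$.*

*Proof.* Put $G=\sum_j(P_{\mathcal E}g)_jB_j$. For a unit vector $y$, the variable $\|Gy\|$ has second moment at most $a^2$ and is $b$-Lipschitz in $g$. Take a $1/2$-net of the unit sphere with at most $5^p$ points. By Gaussian concentration, the maximum of $\|Gy\|$ over the net has mean at most $a+b(2p\log5)^{1/2}$. The norm $\|G\|$ is at most twice this maximum. Now apply Lemma 1. ∎

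*Progress.* Take $H=I$. Each condition in Step 1 excludes at most $s/6$ terms, so $|\mathcal L|\ge s/2$. The codimension of $\mathcal E$ is at most $s/20+1$, plus $2p^2$ when (2) is imposed. In either case it is at most $0.08s\le|\mathcal L|/4$, so Lemma 1 applies. Each round removes at least $s/16$ terms. There are therefore $O(\log m)$ rounds, each with at most three draws on average.

*Errors in one round.* Call a round *regular* if $\|H(v)-H\|\le1/2$ at its start. In a regular round, Step 1 and (5) give, for $j\in\mathcal L$,
$$v_j\le6/s,\qquad v_j\operatorname{tr}H_j\le9p/s,\qquad v_j\operatorname{tr}(H_jJ)\le9r/s.$$
Since $H_j^2\preceq(\operatorname{tr}H_j)H_j$ and $H_jJH_j\preceq\operatorname{tr}(H_jJ)H_j$, the sums over $\mathcal L$ satisfy
$$\Big\|\sum v_j^2H_j\Big\|\lesssim\frac1s,\qquad\Big\|\sum v_j^2H_jJH_j\Big\|\lesssim\frac rs,\qquad\Big\|\sum v_j^2H_j^2\Big\|\lesssim\frac ps.\tag{8}$$
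Define
$$e_1=\Big\|\sum x_jv_jA_j\Big\|,\qquad e_2=\Big\|J^{1/2}\sum x_jv_jH_j\Big\|,\qquad e_3=\Big\|\sum x_jv_jH_j\Big\|.$$

The matrices $\Gamma$ and $\Gamma'$ are the Frobenius Gram matrices of the families $B_j=v_jA_j$ and $B_j=v_jJ^{1/2}H_j$. If $\sum B_j^*B_j\preceq a^2I$, the Gram matrix has trace at most $pa^2$. Step 2 then ensures that Lemma 2 holds with $b^2=40pa^2/s$. For $e_3$ we use Lemma 1 and (6). Conditionally on the past, a regular round therefore has
$$Ee_1\lesssim\frac1{\sqrt s}+\frac ps,\qquad Ee_2\lesssim\sqrt r\Big(\frac1{\sqrt s}+\frac ps\Big),\qquad Ee_3\lesssim\sqrt{\frac{p\log(2p)}s}.\tag{9}$$

*Accumulated errors.* Let $T_i$ be the sum of $e_i$ over the regular rounds. On every run, the values of $s$ decrease geometrically and exceed $k$. Hence $ET_i$ obeys (9) with $k$ in place of $s$. By Markov's inequality, with probability at least $0.9$ each $T_i$ is at most $30$ times its mean. We work on this event.

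By (5), $\kappa\ge p^{3/2}$, so $T_3\le1/2$ if $c_1$ is large. By induction, all rounds are then regular. The final rule $v$, with $\Delta=H(v)-H$, satisfies
$$\|A(v)-A\|\le T_1,\qquad\|A\Delta\|=\|J^{1/2}\Delta\|\le T_2,\qquad\|\Delta\|\le1/2.$$

If $k\ge100p^2$, then (2) gives $H(v)=I$ and $A^*\{A(v)-A\}=0$. Hence $V(v)\preceq J+T_1^2I$, with $T_1^2\lesssim1/k$. As $k\ge c_1N/\varepsilon$ and $V(w)=J\succeq I/N$, the rule is $\varepsilon$-accurate.

If $k<100p^2$ and $c_1\ge100$, then $\sqrt{rN}/\varepsilon<p$. Consequently $k\ge c_1p\sqrt{rN}/\varepsilon\ge c_1rN/\varepsilon^2$. Use the identity
$$A(v)H(v)^{-1}-AH^{-1}=\{A(v)-A-AH^{-1}\Delta\}H(v)^{-1}.\tag{10}$$
Its right side has norm at most $2(T_1+T_2)\lesssim\sqrt r(k^{-1/2}+p/k)$. This is at most $\varepsilon/(3\sqrt N)$ for large $c_1$. Since $\|Ay\|\ge|y|/\sqrt N$, we obtain
$$\|A(v)H(v)^{-1}y\|\le(1+\varepsilon/3)\|Ay\|\quad\text{for all }y.$$
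Squaring completes the proof. ∎

### Proof of Theorem 3.2

*Part (i).* Put $\sigma^2=2p/N$ and choose $q\ge1/(\varepsilon\sigma^2)$. Let $Y_{ab}=\theta_a+\alpha_a+e_{ab}$ for $a\le p$ and $b\le q$, with independent $\alpha_a\sim N(0,\sigma^2)$ and $e_{ab}\sim N(0,1)$. Give equal weights to the univariate margins. Then $H^{-1}\preceq2pI$ and $V(w)=(\sigma^2+1/q)I$, so (1) holds.

A linear unbiased estimator of $\theta_a$ that uses $k_a$ entries of row $a$ has variance at least $\sigma^2+1/k_a$. Accuracy forces $1/k_a\le\{(1+\varepsilon)^2-1\}\sigma^2\le3\varepsilon\sigma^2$. Therefore $\sum_ak_a\ge N/(6\varepsilon)$.

*Part (ii).* Put $x=\min(p,\sqrt{rN}/\varepsilon)$, and note that $x\ge r$. In view of (i), it suffices to find a model that needs order $px$ terms. Let $c_0=10^{-5}$ and $q_0=\lfloor c_0x\rfloor$. If $q_0<2$, then $px\lesssim N$ and the first model suffices.

Otherwise, let $h=\min(r,q_0)\ge c_0r/2$, and let $q$ be the largest multiple of $h$ not exceeding $q_0$. Then
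$$q\ge\max(2,\,c_0x/4),\qquad q^2\le2c_0hN/\varepsilon^2.\tag{11}$$

*The model.* Put $p_1=p-2q\ge p/2$, $\sigma^2=6p/N\le1/80$ and $\tau=\sqrt h/12$. The parameters are $\mu\in\mathbb R^{p_1}$ and $\psi,\chi\in\mathbb R^q$. With $P$ as in Section 4.1, we observe
$$Y_{ab}=\mu_a+\tau(P\psi)_b+\alpha_a+(Pe)_b,\qquad X=\psi+\beta,\qquad X'=\chi+\beta+\gamma/4.$$
Here $\alpha/\sigma,e,\beta,\gamma$ are independent standard normal vectors. The mean varies within the range of the covariance matrix, so the full score exists.

The sub-likelihoods form three groups: the single $Y_{ab}$, the $q/h$ consecutive blocks of $h$ coordinates of $X$, and the single coordinates of $X'$. All ranks are at most $r$. The rule $w$ spreads weight $1/3$ evenly over each group.

Let $s^2=\operatorname{var}(Y_{ab})\in[1/2,2]$. The matrix $H$ is block diagonal, with blocks
$$\frac I{3p_1s^2},\qquad\frac{hI+\tau^2P/s^2}{3q},\qquad\frac{16I}{51q},$$
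so $H^{-1}\preceq6pI$. Under $w$, the estimation errors are
$$\hat\mu-\mu=\alpha,\qquad\hat\psi-\psi=\beta+\frac{\tau P(e-\tau\beta)}{hs^2+\tau^2},\qquad\hat\chi-\chi=\beta+\frac\gamma4.$$
The second summand of $\hat\psi-\psi$ has covariance at most $I/16$. Hence $\operatorname{var}(\hat\psi-\hat\chi)\preceq I/8$, and
$$\operatorname{var}(y^\top\hat\psi+z^\top\hat\chi)\ge\big(\tfrac34|y|-|z|\big)_+^2+\tfrac1{16}|z|^2\ge\tfrac1{80}(|y|^2+|z|^2).$$
It follows that $V(w)\succeq\sigma^2I\succeq H^{-1}/N$, which is (1).

*An accurate rule.* Now let hats denote the estimators from an $\varepsilon$-accurate scalar rule $v$. Only the third group involves $\chi$, so $\hat\chi=X'$. Accuracy gives $\operatorname{var}(\hat\psi-\hat\chi)\preceq I/4$. Thus all singular values of $Q=\operatorname{cov}(\hat\psi,\hat\chi)$ are at least $17/16-\sqrt{17}/8>1/2$.

The estimating equation for $\mu_a$ is $\sum_bv_{ab}\{Y_{ab}-\hat\mu_a-\tau(P\hat\psi)_b\}=0$. Write $v_a=(v_{ab})_{b\le q}$. Since $Y$ and $X'$ are independent, taking covariances with $\hat\chi$ gives
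$$(1^\top v_a)\operatorname{cov}(\hat\mu_a,\hat\chi)=-\tau v_a^\top PQ.$$
If $1^\top v_a=0$, this forces $v_a=Pv_a=0$, and $H(v)$ would be singular. We may therefore define $M$ with rows $v_a^\top/(1^\top v_a)$, and then $\operatorname{cov}(\hat\mu,\hat\chi)=-\tau MPQ$.

The estimator is linear and unbiased, and the data depend on $(\mu,\alpha)$ only through $\mu+\alpha$. Hence $\hat\mu-\alpha$ is independent of $\alpha$, and $\operatorname{var}(\hat\mu)\succeq\sigma^2I$.

For unit vectors $y$ and $z$, consider $y^\top\hat\mu/\sigma+4z^\top\hat\chi/\sqrt{17}$. Its variance under $w$ is $2$, while under $v$ each summand has variance at least $1$. Accuracy thus bounds the covariance of the two summands by $\varepsilon$. This gives $\|\operatorname{cov}(\hat\mu,\hat\chi)\|\le\varepsilon\sigma\sqrt{17}/4$, and so $\|MP\|\le25\varepsilon\sigma/\sqrt h$.

If $v$ had at most $p_1q/2$ terms, (4) would give $p_1/q^2\le625\varepsilon^2\sigma^2/h$. Then $q^2\ge hN/(7500\varepsilon^2)$, contradicting (11). Therefore $v$ has more than $p_1q/2\ge c_0px/16$ terms. ∎

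### Proof of Theorem 3.3

The first lemma is a version of Maurey's bound in operator norm, with no restriction on ranks.

**Lemma 3.** *Let $B_j$ be linear maps from $\mathbb R^p$ to a Hilbert space. Let $\omega$ be a probability vector with $\sum_j\omega_jB_j^*B_j\preceq I$, and put $B=\sum_j\omega_jB_j$. Let $P_S$ be the orthogonal projection onto the sum of the ranges of $B_j$, $j\in S$. For every $L\ge1$, a greedy algorithm finds $S$ with $|S|\le7(p+L)$ and $\|(I-P_S)B\|^2\le1/L$.*

*Proof.* For the current set $S$, put
$$R=(I-P_S)B,\qquad\Sigma=R^*R=B^*R,\qquad\Delta_j=R^*P_{\{j\}}R.$$
Adding $j$ to $S$ replaces $\Sigma$ by a matrix $\Sigma_j\preceq\Sigma-\Delta_j$. By Cauchy–Schwarz,
$$z^\top\Sigma y=\sum_j\omega_j\langle B_jz,P_{\{j\}}Ry\rangle\le|z|\Big(\sum_j\omega_jy^\top\Delta_jy\Big)^{1/2}.$$
Hence $\sum_j\omega_j\Delta_j\succeq\Sigma^2$.

Put $T=I-(I+L\Sigma)^{-1}$, so that $0\preceq T\preceq I$, and define $T_j$ likewise from $\Sigma_j$. The goal is $\|T\|\le1/2$. Positive definite matrices satisfy $Y^{-1}-X^{-1}\succeq X^{-1}(X-Y)X^{-1}$. Therefore
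$$T-T_j\succeq L(I+L\Sigma)^{-1}\Delta_j(I+L\Sigma)^{-1}\succeq0,\qquad\sum_j\omega_j(T-T_j)\succeq T^2/L.$$

Consider the potential
$$\Phi(T)=\max_{z>\|T\|}\{\log\det(zI-T)-8pz\}.$$
At the maximizer, $Q=(zI-T)^{-1}$ has trace $8p$. If $\|T\|>1/2$, then $z>1/2$ and
$$\operatorname{tr}(QT^2)=z^2\operatorname{tr}Q-\operatorname{tr}(zI+T)\ge8pz^2-2pz\ge p.$$
Add the index $j$ that maximizes $\operatorname{tr}\{Q(T-T_j)\}$. This maximum is at least $p/L$. Keeping the same $z$, and using $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we get
$$\Phi(T_j)-\Phi(T)\ge\log(1+p/L)\ge p/(p+L).$$

Taking $z=9/8$ shows that always $\Phi\ge-p\log8-9p$. While $\|T\|>1/2$, we also have $\Phi\le\max_{z\ge1/2}(p\log z-8pz)=-p\log2-4p$. Starting from the empty set, the algorithm therefore stops within $(5+\log4)(p+L)+1\le7(p+L)$ steps. ∎

The second lemma allows linear constraints to be restored exactly. Let $\mathcal H_j\subset L^2$ be the span of the components of $u_j$. Put $\mathcal H_S=\sum_{j\in S}\mathcal H_j$ and $\mathcal H=\mathcal H_{\{1,\dots,m\}}$.

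**Lemma 4.** *Let $\mathcal N\subseteq\mathcal H$ have dimension $d_0\ge1$. One can find in polynomial time a set $S$ with $|S|\le4d_0$, and a linear map $\Pi:\mathcal H\to\mathcal H_S$, with two properties. First, $f-\Pi f\perp\mathcal N$ for all $f\in\mathcal H$. Second, $\|\Pi f\|^2\le8\|f\|^2$ whenever $f$ lies in a single $\mathcal H_j$.*

*Proof.* Let the random vectors $\eta$ and $\xi_j$ list orthonormal bases of $\mathcal N$ and $\mathcal H_j$, and put $X_j=E(\xi_j\eta^\top)$. A subscript $S$ denotes stacking over $j\in S$. Define
$$\Lambda=\{\operatorname{var}(\xi_S)+I\}^{-1},\qquad Z=\Lambda X_S,\qquad F_S=X_S^\top\Lambda X_S.$$
Block inversion gives $F_S-F_{S\setminus j}=Z_j^\top\Lambda_{jj}^{-1}Z_j$, so $F_S$ increases with $S$. The Schur complement $\Lambda_{jj}^{-1}$ is at most $2I$, and $\Lambda^2\preceq\Lambda$. Hence
$$\sum_{j\in S}(F_S-F_{S\setminus j})\preceq2F_S.\tag{12}$$

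Start from the full set, for which $F_S$ is nonsingular because $\mathcal N\subseteq\mathcal H$. Delete an index if this leaves more than half of $\det F_S$. Add an index if this multiplies $\det F_S$ by more than four. Each move increases $\log\det F_S-|S|\log3$ by at least $\log(4/3)$, and the total increase is at most $m\log3$. So the search stops within $4m$ moves.

At termination, $\det F_{S\setminus j}\le\frac12\det F_S$ for each $j\in S$. Since $\det(I-X)\ge1-\operatorname{tr}X$ for $0\preceq X\preceq I$, we have $\operatorname{tr}\{F_S^{-1}(F_S-F_{S\setminus j})\}\ge1/2$. By (12), $|S|\le4d_0$.

For every $j$ we also have $F_{S\cup j}\succeq F_S$ and $\det F_{S\cup j}\le4\det F_S$, so $F_{S\cup j}\preceq4F_S$. Therefore $X_j^\top X_j=2F_{\{j\}}\preceq8F_S$.

For $f\in\mathcal H$, put $z=E(\eta f)$ and $\Pi f=\xi_S^\top\Lambda X_SF_S^{-1}z$. Then $E(\eta\,\Pi f)=z$ and $\|\Pi f\|^2\le z^\top F_S^{-1}z$. If $f=a^\top\xi_j$, then $z=X_j^\top a$, and the last expression is at most $8|a|^2$. ∎

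To prove the theorem, put $\phi=\sum_jW_ju_j$ and $D=D(W,\omega)$. The matrix $D$ is nonsingular because $\sum_jW_jH_j=I$. Let $\mathcal N$ be spanned by the components of $\phi$ and of the projection of $U$ onto $\mathcal H$. By A1, this projection is determined by the joint score covariance. Lemma 4 gives $\Pi$ and a set $S_0$ with $|S_0|\le8p$.

For $\omega_j>0$, define
$$B_jy=\frac{(I-\Pi)(y^\top D^{-1/2}W_ju_j)}{\sqrt{15}\,\omega_j}.$$
Since $(1+\sqrt8)^2<15$, we have $\sum_j\omega_jB_j^*B_j\preceq I$. Lemma 3 with $L=15t$ gives a set $S$ with $|S|\le7p+105t$. Define the random vector $\phi'$ by
$$y^\top D^{-1/2}\phi'=\Pi(y^\top D^{-1/2}\phi)+\sqrt{15}\,P_SBy\qquad(y\in\mathbb R^p).$$
Its components lie in $\mathcal H_{S_0\cup S}$, so $\phi'=\sum_jW_j'u_j$ with at most $15p+105t$ terms. Moreover,
$$y^\top D^{-1/2}(\phi-\phi')=\sqrt{15}\,(I-P_S)By.$$
This variable has variance at most $|y|^2/t$. It is orthogonal to $\mathcal N$, because the range of every $B_j$ is.

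Orthogonality to $U$ gives $\sum_jW_j'H_j=E(\phi'U^\top)=E(\phi U^\top)=I$, so $W'$ is a matrix rule. Orthogonality to $\phi$ gives
$$V(W')=V(W)+\operatorname{var}(\phi'-\phi)\preceq V(W)+D/t.$$
For the final assertion, take $W_j=w_jH^{-1}$, $\omega=w$ and $t=N/\varepsilon$. Then $D=H^{-1}\preceq NV(w)$. ∎

### Proof of Theorem 3.4

*Part (i).* We follow the proof of Theorem 3.1, in coordinates where $\sum_jw_j\tilde H_j=I$. By (5), $k\ge c_3p^{3/2}$, and so $\rho\le1/16$. Condition A2 then gives
$$\tfrac34H_j\preceq\tilde H_j\preceq\tfrac54H_j,\qquad\|H^{-1}-I\|\le\sqrt\rho,\qquad E(\tilde u_j\tilde u_j^\top)\preceq2H_j.$$
At most $O(\log k)$ batches are needed. Each can therefore have a size $\ell$ that is a large multiple of $K\rho^{-1}\log k$.

*The first batch.* By Jensen's inequality, $\tilde u_w\tilde u_w^\top\preceq KH$, and $\tilde u_w-u_w$ has second moment at most $\rho H$. The proof of (5) gives $E\operatorname{tr}\hat J\lesssim r$. Markov's inequality and (7), with $\gamma=\rho$, show that with probability at least $0.98$,
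$$\operatorname{tr}\hat J\lesssim r,\qquad J\preceq4\hat J+5\rho I.\tag{13}$$
Condition on such a batch. In a regular round, (8) and the bounds preceding it hold up to constants with $\hat J$ in place of $J$, for both $H_j$ and $\tilde H_j$. Define $e_1,e_2,e_3$ as before, with the true $A_j$ and $H_j$ but with $\hat J$ in $e_2$. The bound (9) for $e_3$ is unchanged. Put
$$f(s)=s^{-1/2}+p/s+(\rho p/s)^{1/2}.$$

*The error $e_2$.* For the family $v_j\hat J^{1/2}\tilde H_j$, the argument leading to (9) applies unchanged. By A2, $\tilde H_j-H_j=H_j^{1/2}O_jH_j^{1/2}$ with $\|O_j\|\le\sqrt\rho$. Hence
$$\sum_{j\in\mathcal L}v_j^2\|\hat J^{1/2}(\tilde H_j-H_j)\|_F^2\le\rho\sum_{j\in\mathcal L}v_j^2\operatorname{tr}(H_j\hat J)\operatorname{tr}H_j\lesssim\frac{\rho rp}s.$$
Applying Lemma 1 to the Frobenius norm of this remainder gives $Ee_2\lesssim\sqrt r\,f(s)$.

*The error $e_1$.* If $s>kp$, Lemma 1 for the Frobenius norm gives $Ee_1\lesssim\sqrt{p/s}$. These rounds contribute $O(k^{-1/2})$ in total.

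If $s\le kp$, define $\tilde A_jy=y^\top\tilde u_j$. Let $\tilde\Gamma$ be the Gram matrix of the $v_j\tilde A_j$, and let $\hat\Gamma$ be its batch estimate. The matrix $(v_iv_j\tilde u_i^\top\tilde u_j)$ has the same norm as $\sum v_j^2\tilde u_j\tilde u_j^\top$, which is $O(K/s)$ by A3 and (8). Its order is at most $kp\le k^2$. By (7),
$$\tilde\Gamma\preceq2\hat\Gamma+(\rho/s)I$$
except with conditional probability $k^{-2}$. Call the batch *good* when this inequality holds. The probability that some regular round has a batch that is not good is at most $0.01$.

For a good batch, Lemma 2 applies to $v_j\tilde A_j$ with $a^2\lesssim1/s$ and $b^2\le(80\operatorname{tr}\hat\Gamma+\rho)/s$. Here $E\operatorname{tr}\hat\Gamma\lesssim p/s$. Also $\sum v_j^2\|\tilde A_j-A_j\|_F^2\lesssim\rho p/s$ by A2. Therefore $E(e_1 1_{\text{good}})\lesssim f(s)$.

*Conclusion.* Sum over the regular rounds, and apply Markov's inequality with factor $100$ to each of the three sums. With overall probability at least $0.9$, all rounds are regular and the final rule satisfies $\|\Delta\|\le1/2$ and
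$$\|A(v)-A\|+\|\hat J^{1/2}\Delta\|\lesssim\sqrt r\,f(k),\qquad\|\Delta\|\lesssim\sqrt{p\log k/k}.$$
By (13) and $\|H^{-1}-I\|\le\sqrt\rho$,
$$\|AH^{-1}\Delta\|\lesssim\|\hat J^{1/2}\Delta\|+\sqrt\rho\,\|\Delta\|.$$
The definition of $\rho$ gives $\rho p\log k/k\le1/k+p^2/k^2$. Since $H(v)\succeq0.3I$, the norm of (10) is again $O\{\sqrt r(k^{-1/2}+p/k)\}$. Finally $V(w)\succeq3I/(4N)$, and accuracy follows as before.

*Part (ii).* Put $\sigma^2=2p/N$. For an array of signs $s_{abc}$, let
$$Y_{ab}=\theta_a+\alpha_a+s_{abC}\,\beta\qquad(a\le p,\ b\le q).$$
Here $C$ is uniform on $\{1,\dots,n+30\}$, $\alpha_a\sim N(0,\sigma^2)$ and $\beta\sim N(0,1)$, all independent. The margins are $N(\theta_a,1+\sigma^2)$ for every array, and A1 holds with $U=E(\alpha\mid Y)/\sigma^2$. Let $w$ be uniform.

A rule with normalized weights $M$, as in Section 4.1, has variance
$$\sigma^2I+\frac1{n+30}\sum_cz_cz_c^\top,\qquad(z_c)_a=\sum_bM_{ab}s_{abc}.$$
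In particular $V(w)\succeq\sigma^2I\succeq H^{-1}/N$, so (1) holds.

Draw the signs independently and uniformly. If $q$ is large enough, then $V(w)\preceq(1+\varepsilon)\sigma^2I$ with probability at least $0.99$. Condition on the latent variables of the $n$ observations, on the signs for the values of $C$ that occurred, and on any randomization of the procedure. This fixes $M$, while the signs for at least $30$ values of $c$ remain independent and uniform.

For each such $c$,
$$E|z_c|^2=\|M\|_F^2\ge p^2/k,\qquad E|z_c|^4\le3(E|z_c|^2)^2.$$
By the Paley–Zygmund inequality, $|z_c|^2\ge p^2/(2k)$ with probability at least $1/12$. So with probability at least $1-(11/12)^{30}>0.92$, the variance of the selected rule has an eigenvalue of at least
$$\sigma^2+\frac{p^2}{2k(n+30)}>(1+3\varepsilon)\sigma^2\ge(1+\varepsilon)^2\sigma^2.$$
The probability of accuracy, averaged over the signs, is therefore below $0.1$. The same bound holds for some fixed array. ∎

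## References

Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.* 186.

Bansal, N., Jiang, H. and Meka, R. (2023). Resolving matrix Spencer conjecture up to poly-logarithmic rank. *Proc. STOC*.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *Proc. NeurIPS*.

Casa, A., Ferrari, D. and Huang, Z. (2024). High-dimensional covariance estimation by pairwise likelihood truncation. arXiv:2407.07717.

Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *Proc. COLT*.

Dereziński, M., Clarkson, K. L., Mahoney, M. W. and Warmuth, M. K. (2019). Minimax experimental design: bridging the gap between statistical and worst-case approaches to least squares regression. arXiv:1902.00995.

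Di Caterina, C. and Ferrari, D. (2021). Sparse composite likelihood selection. arXiv:2107.09586.

Dillon, J. V. and Lebanon, G. (2010). Stochastic composite likelihood. *J. Mach. Learn. Res.* 11.

Ferrari, D., Qian, G. and Hunter, T. (2016). Parsimonious and efficient likelihood composition by Gibbs sampling. *J. Comput. Graph. Statist.* 25.

Huang, Z. and Ferrari, D. (2021). Fast construction of optimal composite likelihoods. arXiv:2106.05219.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemp. Math.* 80.

Lindsay, B. G., Yi, G. Y. and Sun, J. (2011). Issues and strategies in the selection of composite likelihoods. *Statist. Sinica* 21.

Mazo, G., Karlis, D. and Rau, A. (2024). A randomized pairwise likelihood method for complex statistical inferences. *J. Amer. Statist. Assoc.* 119.

Pázman, A., Hainy, M. and Müller, W. G. (2021). A convex approach to optimum design of experiments with correlated observations. arXiv:2103.02989.

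Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–81*, exposé 5.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Reis, V. and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *Proc. SODA*. arXiv:1907.02145.

Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. *SIAM J. Comput.* 46.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statist. Sinica* 21.

Wang, Y., Leng, C. and Yin, G. (2026). Scalable composite likelihood inference for directed probit networks. arXiv:2611.19522.
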